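# A SHARP COMPLEXITY EXPONENT FOR SPECTRAL STOCHASTIC FINITE-ELEMENT EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimization form of the spectral stochastic finite-element method of degree $K$ for the smallest eigenvalue of a real symmetric pencil $Q+\omega D$, $\omega\in[-1,1]$, with the Legendre or the Chebyshev weight. When the dimension and the degree are part of the input, computing its optimal value within $\|D\|K^{-2-\delta}$ is NP-hard for every fixed $\delta>0$. This holds even if the smallest eigenvalue is simple and its eigenvector is analytic and nearly constant. The exponent 2 is sharp. Without any assumption on the spectral gap or the dimension, the optimal value lies within $O(\|D\|K^{-2}\log^2K)$ of the mean smallest eigenvalue, so $K+1$ black-box eigenvalue evaluations determine it to that accuracy. Uniformly over pencils, this error bound is optimal up to the logarithms. The pencils in the lower bounds depend on $K$ and have small spectral gaps.

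**Key words.** stochastic finite element, parametric eigenvalue problems, orthogonal polynomials, global optimization, NP-hardness.

**AMS subject classifications.** 65F15, 65K05, 68Q17, 42C05.

## 1. Introduction.

This paper addresses the cost of solving the coupled problems produced by the spectral stochastic finite-element method (SFEM). Anitescu [1] showed that the SFEM equations of a parametric optimization problem are the optimality conditions of a single finite-dimensional problem, (SO(K)). His application is the smallest eigenvalue $\lambda(\omega)$ of a symmetric pencil $Q+\omega D$. In that case (SO(K)) is nonconvex, yet a local solver handled his examples well, including one with eigenvalue degeneracies. He left open how to guarantee global optimality, how to solve (SO(K)) efficiently, and what convergence remains when the solution is not smooth.

For the eigenvalue problem one might expect an efficient global method. There is a single parameter, the data are affine in it, and each individual eigenvalue problem is solvable in polynomial time. We show that the coupling nevertheless creates combinatorial difficulty, and we locate the accuracy at which it appears. Let $v_K$ be the optimal value at degree $K$, for the Legendre or Chebyshev weight.

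- Approximating $v_K$ within $\|D\|K^{-2-\delta}$ is NP-hard, even under all the assumptions [A1]–[A7] of [1] (Theorem 3.6). The same is true of the least mean eigenvalue among real solutions of the Galerkin equations.
- For every pencil, $v_K$ is within $C\|D\|K^{-2}\log^2K$ of the mean of $\lambda$ (Theorem 3.10). Sampling therefore approximates $v_K$ to this order in polynomial time (Theorem 4.1).
- For every large $K$ there is a pencil on which every real Galerkin solution has eigenvalue error at least $c\|D\|K^{-2}$, although three samples determine $\lambda$ almost exactly (Theorem 4.2).

The Galerkin eigenvalue equations are usually solved by Newton-type iterations [7, 2, 4]. Hakula and Laaksonen [9] analyze a Galerkin inverse iteration under a spectral gap assumption, and treat crossings numerically. Fenzi and Michiels [5] give rates for polynomial approximation of nonsmooth eigenvalue functions, which do not concern the coupled problem. Venier et al. [14] discuss the proliferation of roots of nonlinear Galerkin systems. They prove convergence of a distinguished root under a definiteness condition that the eigenvalue equations do not satisfy. We know of no earlier hardness result for (SO(K)), and no error bound for it that is independent of the gap.

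Several ingredients are classical. Encoding signs by quadratic equations goes back at least to Sahni [12]. Our auxiliary variables adapt the companion linearization [8]. Enforcing a recurrence by quadratic penalties is familiar from Kitaev's clock construction [10]. Lemma 3.9 uses eigenvalue monotonicity in the manner of Wegner [15].

## 2. Background on Spectral Methods.

Throughout, $W(\omega)$ is either $1/2$ or $1/(\pi\sqrt{1-\omega^2})$ on $[-1,1]$. We write $\langle F\rangle=\int FW\,d\omega$ and $\|F\|_W^2=\langle|F|^2\rangle$. The real polynomials of degree at most $K$ form $\mathcal P_K$, and $\Pi^K$ is the $W$-orthogonal projection onto this space. Expansion in orthonormal polynomials and Cauchy–Schwarz give

$$\|y\|_\infty\le (K+1)\|y\|_W,\qquad y\in\mathcal P_K. \tag{2.1}$$

For either choice of $W$, we also use the Chebyshev mean $E[F]=\frac1\pi\int_0^\pi F(\cos\theta)\,d\theta$ and its $L^2$ norm $\|\cdot\|_E$. Put $\zeta=1-\omega^2$. Then $\langle F\rangle=E[\rho F]$, where $\rho=\frac\pi2\sqrt\zeta$ or $\rho=1$. In both cases

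$$\zeta\le\rho\le2,\qquad \|\zeta F\|_E\le\|\zeta^{1/2}F\|_W\le\|F\|_W. \tag{2.2}$$

The Chebyshev polynomials satisfy $2T_jT_k=T_{j+k}+T_{|j-k|}$, and $|U_k|\le\min\{k+1,\zeta^{-1/2}\}$ on $[-1,1]$. We call the index of $T_k$ its *frequency*. We need three standard facts [3, 11].

- (Jackson) A Lipschitz function is within $O(1/d)$ of $\mathcal P_d$ in the uniform norm.
- (de la Vallée Poussin) If $|F|\le1$, some $\phi\in\mathcal P_{2N}$ with $\|\phi\|_\infty\le3$ satisfies $E[\phi g]=E[Fg]$ for all $g\in\mathcal P_N$.
- (Fejér–Korovkin) There is an even probability density $\kappa$ on $[-\pi,\pi]$ that is a trigonometric polynomial of degree $K$ and has $\int\kappa(t)\cos t\,dt=\cos\frac{\pi}{K+2}$.

**Lemma 2.1.** *Let $p$ be the $W$-orthogonal polynomial of degree $2L\ge2$, scaled so that $p(1)=1$. Then $|p|\le1$ on $[-1,1]$, and*

$$\omega^2\le p(\omega),\qquad \frac1{L+1}\sum_{k=0}^LT_k(\omega)^2\le4p(\omega)\qquad\text{for }|\omega|\ge1.$$

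**Proof.** Write $p=\prod_i(\omega^2-\omega_i^2)/(1-\omega_i^2)$, where $0<\omega_i<1$. For $|\omega|\ge1$ each factor is at least $\omega^2$. In that range we also have $T_k^2\le T_{2k}\le T_{2L}$ for $k\le L$. This settles the Chebyshev case.

In the Legendre case [13, §4.9],

$$p=\sum_{j=0}^{2L}\gamma_j\gamma_{2L-j}T_{|2L-2j|},\qquad \gamma_j=4^{-j}\binom{2j}{j}.$$

The coefficients are positive, so $|p|\le1$ on $[-1,1]$. Induction gives $\gamma_j\ge(4j+1)^{-1/2}$, so each coefficient is at least $1/(4L+1)$. The last inequality follows. □

**Notations.** Vector norms $|\cdot|$ are Euclidean, and matrix norms are spectral. The constants $c$ and $C$, and those implied by $O(\cdot)$, are absolute.

## 3. Parametric Eigenvalue Problems.

Let $A(\omega)=Q+\omega D$, with $Q$ and $D$ real symmetric of order $n$. Its smallest eigenvalue $\lambda(\omega)$ is concave and has Lipschitz constant at most $\|D\|$.

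### 3.1. SFEM formulations.

The problem of [1, §4.1] is

$$(SO(K))\qquad v_K=\min\left\{\langle x^TAx\rangle:\ x\in\mathcal P_K^n,\ \Pi^K|x|^2=1\right\}.$$

Constant unit vectors are feasible, and every feasible point has $\|x\|_W=1$. The minimum is therefore attained. The associated Galerkin equations are

$$\Pi^K(Ax-\tilde\lambda x)=0,\qquad\Pi^K|x|^2=1,\qquad x\in\mathcal P_K^n,\quad\tilde\lambda\in\mathcal P_K. \tag{3.1}$$

Every solution of (3.1) satisfies

$$\langle\tilde\lambda\rangle=\langle\tilde\lambda|x|^2\rangle=\langle x^TAx\rangle\ge v_K. \tag{3.2}$$

In complexity statements, $Q$ and $D$ are rational and $K$ is written in unary. This is the natural convention, since (SO(K)) has $n(K+1)$ unknowns.

### 3.2. Assumptions.

Our upper bounds need no further assumptions. Our lower bounds hold within the following class. We call a pencil *admissible* if, for all $\omega\in[-1,1]$,

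- $A(\omega)$ is positive definite;
- $\lambda(\omega)$ is simple;
- its unit eigenvector $x^*(\omega)$ can be chosen within distance $1/5$ of a unit vector $e$ that does not depend on $\omega$.

Admissible pencils satisfy [A1]–[A7] as these are applied in [1, §4.1]. Positive definiteness gives the level set condition [A1]. The data are polynomial, the constraint gradient $2x^{*T}$ has norm 2, and $x^*$ is analytic. This gives [A2]–[A5].

Assumptions [A6] and [A7] concern the blocks of $\Pi^KG^\dagger(I-\Pi^K)$, where $G^\dagger$ is multiplication by the pseudoinverse $x^*/2$. They require a bound $c$ on their norms with $cC_G<1/4$, and here $C_G=2$. The constant $e/2$ contributes nothing to these blocks, so we may take $c=1/10$.

### 3.3. A family of pencils.

We reduce from the following *sign problem*. Given a family $\mathcal I$ of four-element subsets of $\{1,\dots,b\}$, decide whether some $\sigma\in\{\pm1\}^b$ satisfies $\sum_{\alpha\in I}\sigma_\alpha=0$ for all $I\in\mathcal I$.

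This problem is NP-complete. Indeed, one-in-three 3SAT without negated literals is NP-complete [6, problem LO4]. It reduces to the sign problem if we add to every clause one common new variable, whose sign represents "true." By adding unused variables we may assume $b\ge b_0$, where $b_0$ is a sufficiently large absolute constant.

For any integer $K\ge b^{16}$, set

$$\mu=b^{-4},\quad d=\lfloor\sqrt K\rfloor,\quad L=K-d,\quad N=2d+4,\quad f_\alpha=4\alpha N,\quad\Delta=\mu^6K^{-2}.$$

For large $b_0$ we have

$$d\ge\mu^{-2},\quad4d<K\le2d^2,\quad2f_b\le L,\quad3\mu^{2d}\le\Delta,\quad12K^2\mu^{d-1}\le1. \tag{3.3}$$

The vector $x$ has the following *primary* coordinates:

- *chains* $c_{\alpha,k}$, for $0\le\alpha\le b$ and $0\le k\le L_\alpha$, where $L_0=3K$ and $L_\alpha=L$ for $\alpha\ge1$;
- *outputs* $t_0$ and $t_\alpha^\pm$, for $1\le\alpha\le b$;
- *fillers* $r_1,r_2$.

Each primary coordinate $\xi$ comes with $d$ *auxiliary* coordinates $\xi^{(1)},\dots,\xi^{(d)}$. We put $\xi^{(0)}=\xi$ and $\xi^{(d+1)}=0$. There are also $K+2$ *spare* coordinates $z_i$. We abbreviate

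$$y_{\alpha,k}=(d/\mu)\,c_{\alpha,k},\qquad s_\alpha=y_{\alpha,0},$$

and read the index $b+1$ as 1. Let $H(x,\omega)$ be the sum of the squares of the following linear forms in $x$:

$$\begin{array}{lll}
(F1)&\omega\xi^{(j)}-\mu^{-1}\xi^{(j+1)}&\xi\text{ primary},\ 0\le j\le d;\\[2pt]
(F2)&c_{\alpha,1}-\mu^{-1}c_{\alpha,0}^{(1)},\quad c_{\alpha,k+1}+c_{\alpha,k-1}-2\mu^{-1}c_{\alpha,k}^{(1)}&0\le\alpha\le b,\ 1\le k<L_\alpha;\\[2pt]
(F3)&t_0-s_0,\quad t_\alpha^+-s_\alpha-\mu y_{\alpha,f_\alpha},\quad t_\alpha^--s_{\alpha+1}+\mu y_{\alpha+1,f_\alpha}&1\le\alpha\le b;\\[2pt]
(F4)&\sum_{\alpha\in I}s_\alpha&I\in\mathcal I;\\[2pt]
(F5)&\mu^2r_1/K,\quad\mu^2r_2/K,\quad z_i,\quad\omega z_i&1\le i\le K+2.
\end{array}$$

Let $x_\circ$ be the part of $x$ consisting of $t_0$, the chain $c_{0,k}$, and their auxiliary coordinates. The coefficient of $\omega^2$ in $H$ is exactly $|x|^2$. Hence

$$x^TA(\omega)x=H(x,\omega)+(2-\omega^2)|x|^2-\Delta|x_\circ|^2 \tag{3.4}$$

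defines an affine symmetric pencil.

Its order is at most $K^2$, and its entries have numerators and denominators bounded by a fixed power of $K$. The matrix $-\mu D$ is the adjacency matrix of a disjoint union of paths, so $\mu^{-1}\le\|D\|\le2\mu^{-1}$. With $v^0=2-\langle\omega^2\rangle$, every feasible point of (SO(K)) satisfies

$$\langle x^TAx\rangle=v^0+\langle H\rangle-\Delta\|x_\circ\|_W^2. \tag{3.5}$$

**Discussion.** The forms (F1) and (F2) ask that $y_{\alpha,k}=T_ks_\alpha$. Since $y_{\alpha,L}$ has degree at most $K$, this forces $s_\alpha$ to be close to a polynomial of low degree. The outputs then contribute $2\mu T_{f_\alpha}(s_\alpha^2-s_{\alpha+1}^2)$ to $|x|^2$, and these terms occupy separate frequency bands. The single normalization constraint thus imposes all the equations $s_\alpha^2=s_{\alpha+1}^2$ at once, which turns (F4) into the sign problem.

The fillers make exact feasibility possible. The block $x_\circ$ makes the pencil admissible, and the spare coordinates provide Lagrange multipliers.

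### 3.4. Hardness results.

**Lemma 3.1.** *For $x\in\mathbb R^n$ and $|\omega|\le1$, the squares of the auxiliary coordinates sum to at most $2\mu^2(|x|^2+H)$. Moreover,*

$$|y_{\alpha,k}-T_k(\omega)s_\alpha|\le4K\mu^{-1}\sqrt H\,\min\{3K,\zeta^{-1/2}\}. \tag{3.6}$$

**Proof.** The coordinate $\xi^{(j+1)}$ is $\mu$ times the difference of $\omega\xi^{(j)}$ and a form (F1). Squaring and summing proves the first claim.

Fix a chain and omit its index. Put $\varepsilon_0=c_1-\omega c_0$ and $\varepsilon_l=c_{l+1}+c_{l-1}-2\omega c_l$. Each $\varepsilon_l$ is a form (F2) minus once or twice a form (F1), so $\sum\varepsilon_l^2\le5H$. The three-term recurrence gives

$$c_k-T_kc_0=\sum_{l<k}U_{k-1-l}\,\varepsilon_l.$$

Now use $\sum|\varepsilon_l|\le\sqrt{15KH}$ and $d\le\sqrt K$. □

**Lemma 3.2.** *The pencil (3.4) is admissible, and*

$$0\le\lambda(\omega)-(2-\omega^2-\Delta)\le\mu^{2d}. \tag{3.7}$$

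**Proof.** The lower bound follows from $H\ge0$ and implies positive definiteness. For the upper bound, take $x=x_\circ$ with $t_0=1$, $y_{0,k}=T_k(\omega)$, and $\xi^{(j)}=(\mu\omega)^j\xi$. All forms vanish except (F1) with $j=d$, so $H\le\mu^{2d}|x|^2$.

The pencil does not couple $x_\circ$ to the other coordinates, and on those its eigenvalues are at least $2-\omega^2>\lambda$. Thus every unit eigenvector for $\lambda$ has $x=x_\circ$ and $H\le\mu^{2d}$.

For such a vector, (F3) gives $|s_0|\le2$, and then (3.6) and (3.3) give $|y_{0,k}|\le3$. The chain contributes at most $9(3K+1)\mu^2/d^2\le63\mu^2$ to $|x|^2$. The auxiliary coordinates contribute at most $4\mu^2$. Hence $t_0^2\ge1-67\mu^2$.

An eigenspace of dimension two or more would contain a unit vector with $t_0=0$, so $\lambda$ is simple. Choose $t_0>0$, and let $e$ be the coordinate vector of $t_0$. Then $|x^*-e|\le12\mu\le1/5$. □

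**Lemma 3.3.** *If the sign problem has a solution, then $v_K\le v^0+27\Delta$.*

**Proof.** Let $\sigma$ be a solution, and put $\eta=26\mu^2$. Take $x_\circ=0$ and, for $\alpha\ge1$,

$$s_\alpha=\sigma_\alpha\sqrt{(1-\eta)/(2b)},\qquad y_{\alpha,k}=T_ks_\alpha.$$

Define the outputs so that (F3) vanishes. The sum of the squares of the chains and outputs is

$$S=(1-\eta)\left(1+\frac{\mu^2}b\sum_{\alpha=1}^bT_{f_\alpha}^2+\frac{\mu^2(L+1)}{2d^2}\,\tau\right),\qquad\tau=\frac1{L+1}\sum_{k=0}^LT_k^2.$$

With $p$ from Lemma 2.1, define

$$F=1-\mu^2\omega^2+\tfrac\eta2p-S\in\mathcal P_{2L}.$$

We claim that $F\ge0$ on $\mathbb R$. On $[-1,1]$ we have $S\le1-\eta+2\mu^2$, so $F\ge\eta/2-3\mu^2>0$. For $|\omega|\ge1$, the sequence $T_k^2$ is nondecreasing and $f_\alpha\le L/2$, so $T_{f_\alpha}^2\le2\tau$. Lemma 2.1 then gives $S\le1+12\mu^2p$, and hence $F\ge(\eta/2-13\mu^2)p=0$.

A nonnegative univariate polynomial is a sum of two squares. We may therefore choose the fillers in $\mathcal P_L$ with $r_1^2+r_2^2=F$. Set $\xi^{(j)}=(\mu\omega)^j\xi$ for every primary coordinate and $1\le j\le d$. Set $z_1=(\mu\omega)^{d+1}$ and the other spare coordinates to zero.

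All coordinates have degree at most $K$. With $G=\sum_{j=0}^d(\mu\omega)^{2j}$,

$$|x|^2=G\,(S+F)+(\mu\omega)^{2d+2}=1+\tfrac\eta2Gp.$$

Since $K+2d<2L$, the polynomial $Gp$ is orthogonal to $\mathcal P_K$. Thus $x$ is feasible.

Only (F5), and (F1) with $j=d$, can be nonzero. Since $\langle F\rangle\le\eta$, we obtain

$$\langle H\rangle\le\mu^4K^{-2}\eta+3\mu^{2d}\le27\Delta.$$

The claim follows from (3.5). □

**Lemma 3.4.** *If the sign problem has no solution, then $v_K\ge v^0+99\Delta$.*

**Proof.** By (3.5), it suffices to rule out a feasible $x$ with $\langle H\rangle\le100\Delta$. Suppose that one exists. Each form then has $W$-norm at most $10\mu^3/K$. By (3.6) and (2.2),

$$\|\zeta(y_{\alpha,k}-T_ks_\alpha)\|_E\le40\mu^2. \tag{3.8}$$

For $\alpha\ge1$, (F3) now gives

$$\|\zeta t_\alpha^+-(1+\mu T_{f_\alpha})\zeta s_\alpha\|_E\le50\mu^3,\qquad\|\zeta t_\alpha^--(1-\mu T_{f_\alpha})\zeta s_{\alpha+1}\|_E\le50\mu^3. \tag{3.9}$$

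Since $\|x\|_W=1$, it follows that $\|\zeta s_\alpha\|_E\le2$.

*Step 1: reduction to low degree.* For $\alpha\ge1$, write $\zeta s_\alpha=\sum_{j\le K+2}a_jT_j$, and let $q_\alpha=\sum_{j\le d+2}a_jT_j$. The part of $T_L\zeta s_\alpha$ with frequencies above $K+2$ is $\frac12\sum_{j>d+2}a_jT_{L+j}$. The polynomial $\zeta y_{\alpha,L}$ has no such frequencies. Hence (3.8) yields

$$\|\zeta s_\alpha-q_\alpha\|_E\le80\mu^2,\qquad\|q_\alpha\|_E\le2. \tag{3.10}$$

All frequencies of $T_{3K}\zeta s_0$ exceed $K+2$, and its norm is $\|\zeta s_0\|_E/\sqrt2$. By (3.8) and (F3), both $\|\zeta s_0\|_E$ and $\|\zeta t_0\|_E$ are $O(\mu^2)$.

*Step 2: expansion of $|x|^2$.* Put $g_\alpha=q_\alpha^2-q_{\alpha+1}^2\in\mathcal P_N$. We claim that

$$\zeta^2|x|^2=2\sum_{\alpha=1}^bq_\alpha^2+2\mu\sum_{\alpha=1}^bT_{f_\alpha}g_\alpha+R,\qquad E|R|=O(b\mu^2). \tag{3.11}$$

By (3.9) and (3.10), the outputs $t_\alpha^\pm$ give the two sums with an error of this size. The other coordinates contribute to $E|R|$ as follows.

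- Each chain contributes at most $63\mu^2$, because $\|\zeta y_{\alpha,k}\|_E\le3$.
- The auxiliary coordinates contribute at most $4\mu^2$, by Lemma 3.1.
- The fillers contribute at most $100\mu^2$ and the spare coordinates at most $100\Delta$, by (F5).
- The output $t_0$ contributes $O(\mu^4)$.

This proves (3.11).

*Step 3: use of the constraint.* The function $\zeta^2/\rho$ is Lipschitz. Choose $\psi\in\mathcal P_d$ within $O(1/d)$ of it. For $\phi\in\mathcal P_L$, the product $\psi\phi$ lies in $\mathcal P_K$, so feasibility gives

$$E[\zeta^2(|x|^2-1)\phi]=\big\langle(\zeta^2/\rho-\psi)(|x|^2-1)\phi\big\rangle=O(\mu^2\|\phi\|_\infty). \tag{3.12}$$

Here we used $\langle|x|^2+1\rangle=2$ and $d\ge\mu^{-2}$. Take $\phi=1$ and use (3.11) and $E[\zeta^2]=3/8$. For large $b_0$ we get

$$\sum_\alpha E[q_\alpha^2]\ge\tfrac18. \tag{3.13}$$

Next fix $\alpha$. Apply the de la Vallée Poussin fact to the sign of $g_\alpha$. It gives $\phi_\alpha\in\mathcal P_{2N}$ with $\|\phi_\alpha\|_\infty\le3$ and $E[\phi_\alpha g_\alpha]=E|g_\alpha|$. We use $T_{f_\alpha}\phi_\alpha\in\mathcal P_L$ as the test polynomial in (3.12).

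The products $\phi_\alpha\zeta^2$, $\phi_\alpha q_\beta^2$, and $\phi_\alpha g_\beta$ have degree at most $3N$. On the other hand, $T_{f_\alpha}$ and $T_{f_\alpha}T_{f_\beta}-\frac12\delta_{\alpha\beta}$ contain only frequencies of at least $4N$. After substituting (3.11), the only surviving terms are $\mu E|g_\alpha|$ and the term involving $R$. Therefore

$$E|g_\alpha|=O(b\mu). \tag{3.14}$$

*Step 4: rounding to signs.* Since the sign problem has no solution, every $q\in\mathbb R^b$ satisfies

$$\max_\alpha q_\alpha^2\le4\sum_{I\in\mathcal I}\Big(\sum_{\alpha\in I}q_\alpha\Big)^2+2\sum_\alpha|q_\alpha^2-q_{\alpha+1}^2|. \tag{3.15}$$

To see this, let $M=\max|q_\alpha|>0$. If some $|q_\alpha|<M/2$, the last sum is at least $3M^2/4$. Otherwise some $I$ contains three entries of equal sign, and $|\sum_{\alpha\in I}q_\alpha|\ge3M/2-M=M/2$.

By (F4) and (3.10), $\|\sum_{\alpha\in I}q_\alpha\|_E=O(\mu^2)$, and there are at most $b^4$ sets $I$. Averaging (3.15) and using (3.13) and (3.14), we obtain

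$$\frac1{8b}\le O(b^4\mu^4+b^2\mu)=O(b^{-2}).$$

This is false for $b\ge b_0$. □

**Lemma 3.5.** *For the pencil (3.4), every global minimizer of (SO(K)) solves (3.1) for some $\tilde\lambda$. Consequently, $v_K$ is the least value of $\langle\tilde\lambda\rangle$ among the real solutions of (3.1).*

**Proof.** Let $x$ be a minimizer. On the spare coordinates, $A$ is a decoupled block $3I$. The $K+2$ polynomials $z_i\in\mathcal P_K$ are linearly dependent, so after a constant orthogonal change of these coordinates we have $z_1=0$. Let $e_1$ be the corresponding coordinate vector.

Suppose that $w\in\mathcal P_K^n$ satisfies $\Pi^K(x^Tw)=0$. We show that $\langle w^TAx\rangle=0$. Neither expression involves $e_1^Tw$, so we may assume that $e_1^Tw=0$.

The map $y\mapsto\Pi^Ky^2$ on $\mathcal P_K$ is locally invertible at $y=1$. By scaling, for a sufficiently large constant $M$ there is $y\in\mathcal P_K$ with $\Pi^Ky^2=M-\Pi^K|w|^2$. Then

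$$\frac{x+\epsilon w+\epsilon ye_1}{\sqrt{1+\epsilon^2M}}$$

is feasible for every real $\epsilon$. Differentiating the objective at $\epsilon=0$ gives $\langle w^TAx\rangle=0$.

Hence $\Pi^K(Ax)$ lies in the range of the adjoint of $w\mapsto\Pi^K(x^Tw)$. That adjoint is $\tilde\lambda\mapsto\Pi^K(\tilde\lambda x)$, so (3.1) holds. The second claim follows from (3.2). □

**Theorem 3.6.** *Fix $\delta>0$ and either the Legendre or the Chebyshev weight. Given $Q$, $D$, and $K$, it is NP-hard to approximate $v_K$ within $\|D\|K^{-2-\delta}$. It is also NP-hard to approximate, within the same error, the least value of $\langle\tilde\lambda\rangle$ among the real solutions of (3.1). Both statements hold for admissible pencils of order at most $K^2$ whose entries have numerators and denominators polynomially bounded in $K$.*

**Proof.** Fix an integer $\ell\ge\max\{16,28/\delta\}$ and take $K=b^\ell$. The pencil (3.4) is constructed in polynomial time and is admissible by Lemma 3.2. Moreover,

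$$\|D\|K^{-2-\delta}\le2\mu^{-1}\mu^7K^{-2}=2\Delta.$$

By Lemmas 3.3 and 3.4, comparing an approximation with the rational number $v^0+60\Delta$ decides the sign problem. Lemma 3.5 gives the statement about (3.1). □

**Discussion.** Unless NP = coNP, lower bounds within $\|D\|K^{-2-\delta}$ of $v_K$ cannot always have certificates that are checkable in polynomial time. Such a certificate would prove that a sign problem has no solution.

The construction also permits $K=2^{\lceil\sqrt b\rceil}$ for large $b$. A polynomial-time algorithm with error $\|D\|K^{-2}(\log_2K)^{-56}$ would therefore decide the sign problem in time $2^{O(\sqrt b)}$.

### 3.5. Convergence results without a spectral gap.

We now return to an arbitrary pencil. We identify functions of $\omega=\cos\theta$ with even $2\pi$-periodic functions of $\theta$.

**Lemma 3.7.** *Every feasible point satisfies $\langle\lambda|x|^2\rangle\ge\langle\lambda\rangle-\pi^2\|D\|/(K+2)^2$.*

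**Proof.** Let $\kappa$ be the Fejér–Korovkin density, put $\varrho=\cos\frac\pi{K+2}$, and define

$$p(\cos\theta)=\int_{-\pi}^\pi\lambda(\cos(\theta+t))\kappa(t)\,dt-\|D\|(1-\varrho).$$

Then $p\in\mathcal P_K$ and $E[\lambda-p]=\|D\|(1-\varrho)$. By concavity and Jensen's inequality,

$$p(\omega)\le\lambda(\varrho\omega)-\|D\|(1-\varrho)\le\lambda(\omega).$$

Feasibility and $\rho\le2$ give

$$\langle\lambda|x|^2\rangle\ge\langle p|x|^2\rangle=\langle p\rangle\ge\langle\lambda\rangle-2\|D\|(1-\varrho),$$

which implies the claim. □

For the opposite inequality we construct an analytic approximate eigenvector and then make it exactly feasible. We call $u(\theta)$ a *unit field of width $\nu$* if it is even, $2\pi$-periodic, real on the real axis, and holomorphic in $|\operatorname{Im}\theta|\le\nu$, with $u^Tu=1$ and $|u|\le3$ there.

**Lemma 3.8.** *There is an absolute constant $c_1>0$ with the following property. For each $h=\pi/J$, with $J$ a positive integer, some unit field $u$ of width $c_1h$ satisfies*

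$$\langle u^T(A-\lambda I)u\rangle\le C\|D\|h^2.$$

**Proof.** For each $\omega$, choose a unit eigenvector $x^*(\omega)$ for $\lambda(\omega)$. Put $g=x^{*T}Dx^*$ and $B=A-\lambda I$. Then

$$0\le x^*(\omega')^TB(\omega)x^*(\omega')=\lambda(\omega')-\lambda(\omega)+g(\omega')(\omega-\omega').$$

Adding the same relation with $\omega$ and $\omega'$ exchanged shows that $g$ is nonincreasing and that

$$x^*(\omega')^TB(\omega)x^*(\omega')\le|g(\omega')-g(\omega)|\,|\omega-\omega'|. \tag{3.16}$$

Since $|g|\le\|D\|$, the variation of $g(\cos\theta)$ over a period is at most $4\|D\|$.

Choose the signs so that consecutive vectors $x^*(\cos ih)$, $0\le i\le J$, have nonnegative scalar products. Let $V(\theta)=x^*(\cos ih)$, where $ih$ is the multiple of $h$ nearest to $\theta$. Let $\gamma$ be the centered Gaussian density with standard deviation $h/10$, and let $w=V*\gamma$.

For real $\theta$, the two nearest grid points together receive weight at least $0.99$. Thus

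$$1\ge|w(\theta)|\ge0.99/\sqrt2-0.01>0.6.$$

The quantity $\|\gamma(\cdot+\mathrm iy)-\gamma\|_{L^1}$ depends only on $y/h$ and tends to zero with it. Choose $c_1$ so that it is at most $0.1$ for $|y|\le c_1h$. In that strip, $|w|\le1.1$ and $\operatorname{Re}(w^Tw)\ge0.5^2-0.1^2$. Therefore $u=w/\sqrt{w^Tw}$ is a unit field of width $c_1h$.

Since $B$ is positive semidefinite, convexity gives

$$u^TBu\le3\int V(\theta+t)^TB(\cos\theta)V(\theta+t)\,\gamma(t)\,dt.$$

Fix $t$ and put $R=|t|+h/2$. By (3.16), the quadratic form under the integral is at most $R$ times the variation of $g\circ\cos$ on $[\theta-R,\theta+R]$. Its integral over a period in $\theta$ is therefore at most $8R^2\|D\|$. Integrate against $\gamma$ and use $\rho\le2$. □

**Lemma 3.9.** *Let $n\ge2$, and let $K$ exceed a sufficiently large absolute constant. For every unit field $u$ of width $30K^{-1}\log K$, there is a feasible $x$ with $\|x-u\|_W\le CK^{-4}$.*

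**Proof.** The constraint Jacobian near $u$ may be ill conditioned, so we first perturb $u$ along the unit sphere.

Put $t=1/(8K^2)$. If $e$ is uniformly distributed on a fixed great circle, then for each real unit vector $u_0$ the probability that $1-(e^Tu_0)^2<t^2$ is at most $\frac2\pi\arcsin t\le t$. By averaging, we can fix a unit vector $e$ such that, with $a=e^Tu$, the set $\{1-a^2<t^2\}$ has $W$-measure at most $t$.

By (2.1), this set carries at most half of $\|y\|_W^2$ for any $y\in\mathcal P_K$. Hence

$$\langle(1-a^2)y^2\rangle\ge\frac{\|y\|_W^2}{128K^4},\qquad y\in\mathcal P_K. \tag{3.17}$$

For $0\le\epsilon\le K^{-4}$, define

$$u_\epsilon=\frac{(a+\epsilon)e+\sqrt{1-\epsilon^2}\,(u-ae)}{1+\epsilon a}.$$

Then $u_\epsilon^Tu_\epsilon=1$, and $u_\epsilon-u=O(\epsilon)$ throughout the strip. Also

$$\partial_\epsilon(e^Tu_\epsilon)=\frac{1-a^2}{(1+\epsilon a)^2}.$$

Consider the symmetric operator $M_\epsilon y=\Pi^K(e^Tu_\epsilon\,y)$ on $\mathcal P_K$. By (3.17), each of its $K+1$ ordered eigenvalues increases with $\epsilon$ at rate at least $K^{-4}/512$. The values of $\epsilon$ for which some eigenvalue lies in $(-K^{-10},K^{-10})$ therefore have measure at most $1024(K+1)K^{-6}<K^{-4}$. Fix $\epsilon$ outside this set.

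Let $p\in\mathcal P_K^n$ be the truncated Chebyshev series of $u_\epsilon$. Analyticity in the strip gives $\|p-u_\epsilon\|_\infty=O(K^{-29})$. Thus $|p|^2-1=O(K^{-29})$, and the operator $My=\Pi^K(e^Tp\,y)$ has $\|M^{-1}\|\le2K^{10}$.

The point $x=p+ye$, with $y\in\mathcal P_K$, is feasible exactly when

$$y=-\tfrac12M^{-1}\Pi^K\big(|p|^2-1+y^2\big).$$

On the ball $\|y\|_W\le K^{-12}$, inequality (2.1) shows that the right-hand side has norm $O(K^{-13})$ and Lipschitz constant at most $4/K$. The contraction principle gives a solution in this ball. □

**Theorem 3.10.** *For the Legendre or Chebyshev weight, every real symmetric pencil, and every $K\ge2$,*

$$-\frac{\pi^2\|D\|}{(K+2)^2}\le v_K-\langle\lambda\rangle\le C\|D\|\frac{\log^2K}{K^2}.$$

*In addition, every global minimizer satisfies $\langle x^T(A-\lambda I)x\rangle\le C\|D\|K^{-2}\log^2K$.*

**Proof.** The lower bound follows from Lemma 3.7. For the upper bound, a constant eigenvector of $Q$ for its smallest eigenvalue gives $v_K-\langle\lambda\rangle\le2\|D\|$. This handles $D=0$ and bounded $K$. We may therefore assume that $K$ is large, $\|D\|=1$, and the smallest eigenvalue of $Q$ is zero.

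We first remove the dependence on $\|Q\|$. Let $\mathcal V$ be the spectral subspace of $Q$ for the eigenvalues at most $K^2+2$. Let $\lambda_{\mathcal V}\le1$ be the smallest eigenvalue of the pencil compressed to $\mathcal V$. A unit vector $x$ whose component orthogonal to $\mathcal V$ has length $r$ satisfies

$$x^TAx\ge\lambda_{\mathcal V}(1-r^2)-2r+(K^2+1)r^2\ge\lambda_{\mathcal V}-K^{-2}.$$

Thus $\lambda_{\mathcal V}\le\lambda+K^{-2}$. Compression cannot decrease $v_K$, so it suffices to treat the compressed pencil, whose norm is at most $K^2+3$.

If its order is one, $x=1$ has objective value $\langle\lambda_{\mathcal V}\rangle$. Otherwise apply Lemma 3.8 with $J=\lfloor c_1\pi K/(30\log K)\rfloor$, and then Lemma 3.9. The resulting feasible point satisfies

$$\langle x^TAx\rangle\le\langle u^TAu\rangle+2(K^2+3)\|x-u\|_W\le\langle\lambda_{\mathcal V}\rangle+CK^{-2}\log^2K.$$

This proves the upper bound. Combining it with Lemma 3.7 gives the last assertion. □

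## 4. Applications.

### 4.1. Computing the Optimal Value by Sampling.

The next result shows that the exponent 2 in Theorem 3.6 cannot be lowered unless P = NP.

**Theorem 4.1.** *For either weight and $K\ge2$, the values $\lambda(\cos(i\pi/K))$, $0\le i\le K$, determine $v_K$ within $C\|D\|K^{-2}\log^2K$. For rational data, this accuracy is attainable in polynomial time.*

**Proof.** Let $\hat\lambda$ be the piecewise linear interpolant at the nodes $\omega_i=\cos(i\pi/K)$. The function $g$ from Lemma 3.8 is a supergradient of the concave function $\lambda$. Between $\omega_{i+1}$ and $\omega_i$ we therefore have

$$0\le\lambda-\hat\lambda\le\frac\pi K|g(\omega_i)-g(\omega_{i+1})|.$$

Each such interval has $W$-measure at most $2/K$. Summing gives $\langle\lambda-\hat\lambda\rangle\le4\pi\|D\|/K^2$. By Theorem 3.10, $\langle\hat\lambda\rangle$ is the required approximation. The nodes, quadrature weights, and eigenvalues can all be computed to sufficient precision in polynomial time. □

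### 4.2. A Lower Bound on the Discretization Error.

The experiments in [1] favor SFEM over black-box sampling. In the worst case, the comparison is reversed.

**Theorem 4.2.** *For every sufficiently large $K$ there is an admissible pencil, with $\|D\|=1$ and order at most $K^2$, that has the following properties for both weights.*

*(a) The function $\lambda$ is uniformly within $2^{-\sqrt K}$ of a quadratic polynomial.*

*(b) $v_K-\langle\lambda\rangle\ge cK^{-2}$.*

*(c) The equations (3.1) have real solutions, and all of them satisfy $\|\tilde\lambda-\lambda\|_W\ge cK^{-2}$.*

**Proof.** Fix $b=b_0\ge5$, and let $\mathcal I$ consist of all four-element subsets. Some three signs must agree, so the sign problem has no solution.

For the pencil (3.4), inequality (3.7) gives $\langle\lambda\rangle\le v^0$. Lemma 3.4 then gives $v_K-\langle\lambda\rangle\ge99\Delta$. Divide the pencil by $\|D\|\in[\mu^{-1},2\mu^{-1}]$. Since $\mu$ is now an absolute constant, (b) follows. Part (a) follows from (3.7), and (c) follows from Lemma 3.5 and (3.2). □

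For these pencils, quadratic interpolation at $-1,0,1$ recovers $\lambda$ with error $O(2^{-\sqrt K})$. Part (b) shows that Theorem 3.10 is optimal up to its logarithmic factor, even under [A1]–[A7].

### 4.3. Eigenvalue Crossings.

In the $n=1000$ experiment of [1], the residuals stayed small near degeneracies, although the eigenvector angles did not. Theorem 3.10 gives a guarantee of this kind. With $\Gamma=\max_\omega\|A(\omega)-\lambda(\omega)I\|$, every global minimizer satisfies

$$\|(A-\lambda I)x\|_W\le C\sqrt{\Gamma\|D\|}\;\frac{\log K}K,$$

regardless of crossings. This bound uses the exact eigenvalue $\lambda$. We do not prove the corresponding bound with the multiplier $\tilde\lambda$.

## 5. Conclusions.

For one-parameter affine symmetric eigenvalue problems with the Legendre or Chebyshev weight, the same exponent governs the worst-case error of the optimal value and the difficulty of computing it. Sampling gives $v_K$ within $O(\|D\|K^{-2}\log^2K)$, while accuracy $\|D\|K^{-2-\delta}$ is NP-hard. Unless P = NP, the assumptions of [1] therefore cannot yield a polynomial-time algorithm that solves (SO(K)) globally to arbitrary inverse-polynomial accuracy.

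Our hard pencils vary with $K$, and their spectral gaps shrink as $K$ grows. They do not preclude fast convergence, or the success of local solvers, for a fixed pencil with a well-separated eigenvalue. It remains open whether the logarithmic factor in Theorem 3.10 is necessary, and whether hardness persists when the order $n$ is fixed.
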